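# What Vanishing Component Analysis Computes at Positive Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

With zero tolerance, Vanishing Component Analysis (VCA) returns generators of the vanishing ideal of a sample and a basis for the functions on it. In practice it is run with a tolerance $\epsilon>0$, and its output may then have no common zero. We show that the output still describes a finite set. Suppose VCA finds $k$ non-vanishing polynomials, and its vanishing components have total squared norm $\sigma^2$. Then some $k$ sample points form a $k$-means solution of cost $O(\sigma^2)$, and a correction of norm $O(\sqrt k\,\sigma)$ turns the components into exact generators of their ideal. We also show that the non-vanishing polynomials reproduce plane waves of frequency $\xi$ with error of order $\epsilon|\xi|^{3/2}$, however many iterations are run. The factor $\sqrt k$ and the exponent $3/2$ are both optimal, already in the plane.

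## 1. Introduction

An algorithm that discards small quantities is easier to trust when we know which nearby problem it solves exactly. Truncated PCA, for example, describes exactly the projection of the data on a nearby subspace.

The VCA algorithm of Livni et al. (2013) is a nonlinear relative of PCA. Given a sample $S$, it builds polynomials degree by degree. Those of norm at most $\epsilon$ go into a set $V$ of vanishing components, and the others are normalized and go into a set $F$. For $\epsilon=0$, Livni et al. prove that $V$ generates the vanishing ideal $I(S)$ and that $F$ spans all functions on $S$. In particular, $|F|$ is the number of points.

For $\epsilon>0$ the algorithm can stop with $k=|F|$ much smaller than $|S|$. Its output then has the form of a description of $k$ points. Are there such points, and what do they have to do with the data? Step-by-step perturbation theory is of little help, since each iteration may divide by a number barely larger than $\epsilon$.

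We answer the question with no assumption on noise, separation or spectral gaps. Distances are measured in the $d$ whitened coordinates that VCA computes, and $\sigma^2$ is the total squared norm of the nonlinear vanishing components. We draw a random set $\Lambda$ of $k$ sample points and prove the following.

- **VCA certifies a clustering.** The expected $k$-means cost of $\Lambda$ is at most $2\sigma^2$. If points are weighted by leverage, it is at most $2d\epsilon^2$.
- **The output is near an exact ideal.** A correction of expected squared norm at most $k\sigma^2$ turns $V$ into generators of $I(\Lambda)$. The order $k$ is necessary, even if the zeros may be placed anywhere in complex space.
- **Errors do not compound across degrees.** For data of radius $\rho$, the plane wave of frequency $\xi$ is within $3\epsilon|\xi|\sqrt{1+\rho|\xi|}$ of the span of $F$. This is optimal up to a constant.

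The upper bounds are proved in Section 5 and the lower bounds in Section 8. Section 7 gives a consequence for classification.

## 2. Preliminaries and Problem Setup

A sample is a finite set $S$ with a positive probability measure $\mu$, usually uniform. We write $\langle f,g\rangle=\mathbb E_\mu[f\bar g]$ and $\|f\|^2=\langle f,f\rangle$. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_{\mathrm F}$.

The first iteration of VCA is PCA. It gives $F_0=\{1\}$ and centered, orthonormal affine functions $F_1=\{z_1,\dots,z_d\}$, where we assume $d\ge1$. Everything computed later is a polynomial in $z=(z_1,\dots,z_d)$. We therefore regard $S$ as a subset of $\mathbb R^d$ and set the linear vanishing components aside.

**Definition 1 (VCA).** *For $t=2,3,\dots$, the candidates are the products $z_if$, indexed by pairs $(i,f)$ with $f\in F_{t-1}$. Reduce each candidate by subtracting its projection on the span of $F_0\cup\dots\cup F_{t-1}$, and let $c$ be the vector of reduced candidates. Take an orthonormal eigenbasis of their Gram matrix. For an eigenvector $u$ with eigenvalue $s^2$, put $u^\top c/s$ in $F_t$ if the singular value $s$ exceeds $\epsilon$, and put $u^\top c$ in $V_t$ otherwise. Stop when $F_t$ is empty.*

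Livni et al. use the unnormalized norm on $m$ points, so our $\epsilon$ corresponds to their tolerance $\epsilon/\sqrt m$. We treat $F=\bigcup_tF_t$ and $V=\bigcup_{t\ge2}V_t$ also as column vectors of polynomials, and put
$$k=\#F,\qquad \sigma^2=\sum_{v\in V}\|v\|^2,\qquad \rho=\max_{a\in S}|a|.$$
Let $P_t$, $P^t$ and $P$ be the orthogonal projections on the spans of $F_t$, of $F_0\cup\dots\cup F_t$ and of $F$. Let $Z_i$ be multiplication by $z_i$.

**Definition 2 (Repair).** *A repair of $V$ is a system $\{v-g_v:v\in V\}$ in which each $g_v$ is a linear combination of $F$. Its cost is $\sum_v\|g_v\|^2$.*

VCA forms each $v$ by subtracting a combination of $F$ from a combination of products. A repair changes only the subtracted combination, and its cost is the squared change in the coefficients. We seek a cheap repair with $k$ common zeros that lie near the data.

**Lemma 2.1.** *For any $\epsilon\ge0$:*

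1. *There are matrices $M_i,W_i$ with $\sum_iW_i^\top W_i=I$ such that, as polynomials,*
$$z_iF=M_iF+W_iV.\tag{1}$$
*For $f\in F_t$, the $(f,f')$ entry of $M_i$ is $\langle z_if,f'\rangle$ if $f'\in F_0\cup\dots\cup F_{t+1}$, and zero otherwise.*
2. *If $|\theta|=1$ and $Z=\sum_i\theta_iZ_i$, then $\|(I-P^{t+1})ZP_t\|\le\epsilon$ for all $t$.*
3. *$\sum_i\|(I-P)Z_iP\|_{\mathrm F}^2\le\sigma^2\le dk\epsilon^2$.*

*Proof.* At each degree $c=\sum_uu\,(u^\top c)$, and the polynomials $u^\top c$ are orthogonal to one another and to the earlier sets $F_t$. This gives (1). The columns of the stacked matrices $W_i$ are the discarded eigenvectors padded with zeros, so they are orthonormal.

For $g\in\operatorname{span}F_t$ with $t\ge1$, the function $Zg$ is a combination of candidates whose coefficient vector has norm $\|g\|$. Since the elements of $V_{t+1}$ are orthogonal and have norm at most $\epsilon$, part 2 follows. The case $t=0$ is trivial.

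Finally, the sum in part 3 is at most $\sum_i\mathbb E_\mu|W_iV|^2=\sigma^2$, and $V$ has at most $dk$ elements. □

## 3. A Natural but Inadequate Approach

The obvious way to find the $k$ points is to solve $V=0$. For $d=1$ this works. VCA is then the Lanczos recurrence, $V$ is a single orthogonal polynomial of degree $k$, and its roots are the Gauss quadrature nodes of $\mu$.

For $d=2$ the approach fails. Take $S=\{\pm1\}^2$ and $\epsilon=3/2$. Then $F=\{1,z_1,z_2\}$, and $V$ spans
$$z_1^2-1,\qquad z_2^2-1,\qquad z_1z_2.$$
These polynomials have no common zero, so they generate the whole ring. We will instead obtain the points from $F$.

## 4. The Rounding Algorithm

Identify a function $f$ on $S$ with the vector $(\sqrt{\mu(a)}f(a))_{a\in S}$. The elements of $F$ become the orthonormal columns of a matrix $Q$, and $P=QQ^\top$.

> **Round**
>
> **input:** $S,F,V$
>
> 1. Let $q_a$ be the row of $Q$ at $a$, and let $\Lambda=\emptyset$.
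> 2. For $j=1,\dots,k$: draw $a$ with probability $|q_a|^2/(k-j+1)$, add it to $\Lambda$, and project every row on the orthogonal complement of $q_a$.
> 3. For each $v\in V$, let $g_v\in\operatorname{span}F$ interpolate $v$ on $\Lambda$.
>
> **output:** $\Lambda$ and $V'=\{v-g_v:v\in V\}$

*Figure 1. Rounding the output of VCA to an exact ideal.*

Step 2 is the determinantal sampler of Hough et al. (2006) and takes time $O(|S|k^2)$. Let $Q_\Lambda$ consist of the rows indexed by $\Lambda$. Each ordering of $\Lambda$ has probability $\det(Q_\Lambda)^2/k!$, so
$$\Pr(\Lambda)=\det(Q_\Lambda)^2.\tag{2}$$
In particular $Q_\Lambda$ is invertible, and step 3 is well defined.

## 5. Analysis

### 5.1. The vanishing components

**Theorem 5.1.** *For every sample and every tolerance, the output of Round satisfies:*

1. *$V'$ generates $I(\Lambda)$.*
2. *The expected cost of the repair $V'$ is at most $k\sigma^2$.*
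3. *$\displaystyle\mathbb E\sum_{a\in S}\mu(a)\,|F(a)|^2\operatorname{dist}(a,\Lambda)^2\le2\sigma^2$.*

Since $|F(a)|\ge1$, part 3 bounds the ordinary $k$-means cost by $2\sigma^2$. The leverage weights $\mu(a)|F(a)|^2/k$ sum to one, and under them the cost is at most $2\sigma^2/k\le2d\epsilon^2$. By Markov's inequality, with probability at least $1/3$ a single draw meets the bounds of parts 2 and 3 within a factor of three.

The proof uses two lemmas. The first is a standard volume sampling calculation (Deshpande et al., 2006; Dereziński and Warmuth, 2017). We write $P_\Lambda$ for the principal submatrix of $P$ on $\Lambda$.

**Lemma 5.2.** *Let $1\le r\le k$, and draw an $r$-subset $\Lambda$ with probability $\det(P_\Lambda)/\binom kr$. For a real function $v$, let $g$ be the element of $\operatorname{span}F$ of least norm that agrees with $v$ on $\Lambda$. Then*
$$\mathbb E\|g\|^2\le\frac r{k-r+1}\|v\|^2.$$
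*Hence some repair with at least $r$ common zeros costs at most $r\sigma^2/(k-r+1)$.*

*Proof.* When $P_\Lambda$ is invertible, $\|g\|^2=v_\Lambda^\top P_\Lambda^{-1}v_\Lambda$, so
$$\det(P_\Lambda)\|g\|^2=\det(P_\Lambda+v_\Lambda v_\Lambda^\top)-\det(P_\Lambda).$$
The right side is nonnegative for every $\Lambda$. Its sum over $\Lambda$ is $e_r(P+vv^\top)-e_r(P)$, where $e_r$ is the sum of the principal minors of order $r$. Computing in an eigenbasis of $P$, this difference equals
$$\binom{k-1}{r-1}\|Pv\|^2+\binom k{r-1}\|(I-P)v\|^2\le\binom k{r-1}\|v\|^2.$$
Divide by $e_r(P)=\binom kr$. □

The second lemma is a case of stochastic domination for determinantal measures (Lyons, 2003). It has a short direct proof.

**Lemma 5.3.** *Let $\Lambda$ have the law (2). For every $b\in\mathbb R^d$ and every real $u\in\operatorname{span}F$ with $\|u\|=1$,*
$$\mathbb E\operatorname{dist}(b,\Lambda)^2\le\sum_a\mu(a)u(a)^2|a-b|^2.$$

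*Proof.* Let $B=\{a\in S:|a-b|>\tau\}$. By Cauchy–Binet, $\Pr(\Lambda\subseteq B)=\det(Q_B^\top Q_B)$. The eigenvalues of $Q_B^\top Q_B$ lie in $[0,1]$, so the determinant is at most the smallest of them. That eigenvalue is at most $\sum_{a\in B}\mu(a)u(a)^2$. Integrate against $2\tau\,d\tau$. □

*Proof of Theorem 5.1.* By (1), modulo $V'$ the span of $F$ is closed under multiplication by each $z_i$. It contains $1$, so every polynomial $p$ is congruent to some $g\in\operatorname{span}F$. The system $V'$ vanishes on $\Lambda$. If $p$ does too, then so does $g$, and $g=0$ because $Q_\Lambda$ is invertible. This proves part 1. Part 2 is Lemma 5.2 with $r=k$.

For part 3, apply Lemma 5.3 at $b\in S$ with $u=F(b)^\top F/|F(b)|$. Then $\mu(a)u(a)^2=P_{ab}^2/P_{bb}$, where $P_{bb}=\mu(b)|F(b)|^2$. Therefore
$$\mathbb E\sum_bP_{bb}\operatorname{dist}(b,\Lambda)^2\le\sum_{a,b}P_{ab}^2|a-b|^2=\sum_i\|Z_iP-PZ_i\|_{\mathrm F}^2.$$
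The commutator is the difference of $(I-P)Z_iP$ and its transpose, and these are orthogonal in the Frobenius inner product. By Lemma 2.1 the sum is at most $2\sigma^2$. □

### 5.2. The non-vanishing components

At zero tolerance $F$ spans every function on $S$. We now ask which functions survive at positive tolerance. The answer does not depend on $|S|$, on $k$ or on the number of iterations.

**Theorem 5.4.** *For every sample, every tolerance and every $\xi\in\mathbb R^d$,*
$$\|(I-P)e^{i\xi\cdot z}\|\le3\epsilon|\xi|\sqrt{1+\rho|\xi|}.$$

*Proof.* Assume $\xi\ne0$, and let $Z$ be multiplication by $\xi\cdot z/|\xi|$. Define its block tridiagonal part and the degree operator by
$$J=\sum_{|s-t|\le1}P_sZP_t,\qquad N=\sum_ttP_t.$$
We compare $e^{i\tau Z}1$ with the unit vector $g=e^{i\tau J}1$, which lies in the complex span of $F$. Put $g_t=P_tg$.

First we show that $g$ occupies few degrees. The commutator
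$$[N,J]=\sum_t(P_{t+1}ZP_t-P_tZP_{t+1})$$
has norm at most $2\rho$. Since $N1=0$, we get $\|Ng\|=\|[N,e^{i\tau J}]1\|\le2\rho\tau$. Thus $\|(N+I)g\|\le\beta:=1+2\rho\tau$. As in Carlson's inequality, Cauchy–Schwarz gives
$$\Big(\sum_t\|g_t\|\Big)^2\le\sum_{t\ge0}\frac1{\beta^2+(t+1)^2}\cdot\sum_t\big(\beta^2+(t+1)^2\big)\|g_t\|^2\le\frac\pi{2\beta}\cdot2\beta^2=\pi\beta.$$

Next write
$$(Z-J)g=\sum_t(I-P^{t+1})Zg_t+\sum_sP_sZ\sum_{t\ge s+2}g_t.$$
By part 2 of Lemma 2.1, the first sum has norm at most $\epsilon\sqrt{\pi\beta}$. The adjoint of that bound is $\|P_sZ(I-P^{s+1})\|\le\epsilon$. The terms of the second sum are orthogonal, so its squared norm is at most $\epsilon^2\sum_tt\|g_t\|^2\le\epsilon^2\beta$.

Hence $\|(Z-J)g\|\le3\epsilon\sqrt{1+2\rho\tau}$. Duhamel's formula and concavity of the square root give
$$\|e^{i|\xi|Z}1-e^{i|\xi|J}1\|\le3\epsilon\int_0^{|\xi|}\sqrt{1+2\rho\tau}\,d\tau\le3\epsilon|\xi|\sqrt{1+\rho|\xi|}.\qquad\square$$

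So $F$ resolves the data down to wavelengths of order $(\rho\epsilon^2)^{1/3}$. This limits how compact the output can be.

**Corollary 5.5.** *Let $0<\epsilon\le\rho$ and $h=5\sqrt d\,(\rho\epsilon^2)^{1/3}$. For independent $a,b\sim\mu$,*
$$k\ge\frac1{4\,\mathbb E\,e^{-|a-b|^2/h^2}}.$$

*Proof.* Let $K$ be the operator on $L^2(\mu)$ with kernel $e^{-|a-b|^2/2h^2}$. It is the average of the rank-one projections on $e^{i\xi\cdot z}$ over $\xi\sim\mathcal N(0,h^{-2}I)$. Theorem 5.4 gives
$$1-\operatorname{tr}PK\le9\epsilon^2\big(d/h^2+\sqrt3\,\rho\, d^{3/2}/h^3\big)\le\tfrac12.$$
Now use $(\operatorname{tr}PK)^2\le k\|K\|_{\mathrm F}^2=k\,\mathbb Ee^{-|a-b|^2/h^2}$. □

Suppose the data is $s$-dimensional, in the sense that balls of radius $u\ge h$ have mass $O(u^s)$. For fixed $d$ and $\rho$, a complete run then returns $\Omega(\epsilon^{-2s/3})$ polynomials.

## 6. Related Work

Passing from an approximate border basis to a nearby exact one is known as rational recovery. The problem arose around the AVI algorithm (Heldt et al., 2009; Kreuzer et al., 2009), and Limbeck (2014) develops numerical methods for it. Abbott et al. (2008) and Fassino (2010) start instead from given error bars on the points.

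The closest work is that of Kera and Hasegawa (2018). They observe that the components of VCA may have no common root, and they search for summarizing points by alternating nonlinear optimization with recomputation of the polynomials. They prove termination, but their polynomials need not generate the ideal of those points. We know of no earlier bound for unmodified VCA on the distance to an exact ideal, or on the distance from the data to its zeros.

The upper bound $k\sigma^2$ is an application of volume sampling. Dereziński and Warmuth (2017) prove the corresponding regression bound and show that it is optimal among subsets of a general design. Their lower bound does not apply here, because a repair may have zeros off the sample. In one variable that freedom reduces the cost to zero. Theorem 8.1 shows that in two variables it saves only a constant factor in the worst case. The double sum in the proof of Theorem 5.1 is familiar from the variance of linear statistics of determinantal processes. What is new is that VCA controls it and so certifies a clustering.

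Discarding small singular values is called inexact deflation in the block Lanczos literature (Aliaga et al., 2000). Bounding a matrix exponential through the residual of an inexact Lanczos recurrence is also classical (Druskin et al., 1998). Theorem 5.4 adapts this idea, using localization in the degree to remove the dependence on the length of the run.

## 7. Application to Classification

Livni et al. use the values of the components of each class as features. For this to work, small features should imply that a point is near the class. A single component can be small merely because its coefficients are small (Kera and Hasegawa, 2019). The next result shows that the components cannot all be small far from the data.

**Theorem 7.1.** *For every $b\in\mathbb R^d$, in the sample or not,*
$$\operatorname{dist}(b,S)\le\big(\mathbb E\operatorname{dist}(b,\Lambda)^2\big)^{1/2}\le\frac{|V(b)|}{|F(b)|}+\sigma.$$

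*Proof.* Write $W_iV=B_iF+R_i$, where the entries of $R_i$ are orthogonal to $F$. Then $\sum_i(\|B_i\|_{\mathrm F}^2+\mathbb E_\mu|R_i|^2)=\sigma^2$, and $M_i+B_i=\mathbb E_\mu[z_iFF^\top]$ is symmetric. Let $u=F(b)^\top F$, so that $\|u\|=|F(b)|$. Using (1) both at $z$ and at $b$,
$$(z_i-b_i)u=(B_iF(b))^\top F+F(b)^\top R_i-(W_iV(b))^\top F.$$
The first two terms are orthogonal, and their squared norms sum over $i$ to at most $\sigma^2|F(b)|^2$. The squared norms of the last term sum to $|V(b)|^2$. Apply the triangle inequality, and then Lemma 5.3 to $u/\|u\|$. □

Consider the test $\sum_vv(b)^2\le\tau^2$, which is linear in the squared features. It rejects every point farther than $\tau+\sigma$ from the class. By Markov's inequality it accepts all but a fraction $\sigma^2/\tau^2$ of the class's sample.

## 8. Extremal Examples

The examples are given in raw coordinates $(x,y)$. Dilating these does not change $z$, so we may assume that the first iteration keeps both.

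We use two elementary facts. First, an orthogonal change of basis within some $F_t$ changes the later sets only by orthogonal changes of basis, which affect none of our statements. Second, a run depends on finitely many moments of $\mu$. If no singular value equals $\epsilon$, the spectral projections in Definition 1 are smooth functions of these moments. Hence, in suitable bases, so are $F$, $V$ and $M_i$. In particular, a weighted sample can be approximated as closely as we wish by a uniform sample of distinct points.

### 8.1. The cost of repair

**Theorem 8.1.** *For every even $k\ge12$ there are a planar sample and a tolerance for which $\#F=k$, $\sigma>0$, and the following holds for all $1\le r\le k$. Every repair with at least $r$ distinct common zeros in $\mathbb C^2$, even one with complex coefficients, costs at least*
$$\Big(\frac k{20(k-r+1)}-1\Big)\sigma^2.$$

This matches Lemma 5.2 up to a constant whenever $k-r+1\le k/40$. The sample lies near a parabola, except for one light and distant point. That point pins the zeros of any cheap repair to a few lines.

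*Proof.* **The sample.** Let $k=2q$ and $\alpha=2/3$. Take the $k\times k$ Jacobi matrix with zero diagonal and off-diagonal entries $1,\dots,1,\alpha$. Its spectral measure $\nu$ at the first coordinate is symmetric, with $k$ atoms $\pm x_1,\dots,\pm x_q$ in $(-2,2)$. For $x=2\cos\theta$, its orthonormal polynomials are
$$p_j=\frac{\sin(j+1)\theta}{\sin\theta}\quad(j\le k-2),\qquad p_{k-1}=\frac{\sin k\theta}{\alpha\sin\theta}.$$
An atom $x$ has mass $1/\sum_jp_j(x)^2$. Summing $\sin^2k\theta\le2\sin^2j\theta+2\sin^2(k-j)\theta$ over $1\le j<k$ shows that, at every atom,
$$\nu(x)\,p_{k-1}(x)^2\le\frac4{\alpha^2(k-1)}=\frac9{k-1}.\tag{3}$$

Let $\mu_\infty$ be the lift of $\nu$ to the parabola $y=x^2$, and put $y_j=x_j^2$. Write $p_{2t}=E_t(x^2)$ for $t<q$ and $p_{2t-1}=xH_t(x^2)$ for $t\le q$. Put $E_q(y)=\prod_j(y-y_j)$. All of these polynomials are monic except $H_q$, whose leading coefficient is $1/\alpha$.

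For large $D$, move the atoms of $\mu_\infty$ to $(\pm x_j\sqrt{1-y_j/D},\,y_j)$. Add the point $(0,D)$ with mass $D^{-2q}$ and rescale the other masses. The resulting sample lies on the ellipse
$$x^2=y-y^2/D.$$
We run VCA on it with $\epsilon=0.95$. All limits below are as $D\to\infty$.

**The run.** Let $e_0,\dots,e_q$ be the orthonormalization of $1,y,\dots,y^q$, and let $h_1,\dots,h_q$ be that of $x,xy,\dots,xy^{q-1}$. By symmetry in $x$, together they form an orthonormal basis of the functions on the sample.

The moments of degree at most $2q$ converge to those of $\mu_\infty$, except that the moment of $y^{2q}$ gains $1$. It follows that $e_t\to E_t$ and $h_t\to xH_t$ for all $t\le q$. For $e_q$, note that the monic orthogonal polynomial of degree $q$ tends to $E_q$, and that its squared norm, which is its inner product with $y^q$, tends to $1$.

Suppose $2\le t\le q$ and $F_{t-1}=\{e_{t-1},h_{t-1}\}$ as functions on the sample. Compare leading coefficients, using the equation of the ellipse.

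- The candidates $e_1e_{t-1}$ and $h_1h_{t-1}$ reduce to multiples of $e_t$. The factors tend to $1$ and $0$.
- The candidates $e_1h_{t-1}$ and $h_1e_{t-1}$ reduce to multiples of $h_t$. Both factors tend to $1$ if $t<q$, and to $\alpha$ if $t=q$.

Since $\sqrt2\alpha<\epsilon<1$, VCA keeps every $e_t$ and every $h_t$ except $h_q$. At degree $q+1$, the candidate $e_1e_q$ reduces to the zero function and $\|h_1e_q\|\to0$. So the run stops with $\#F=k$ and $\sigma^2\to2\alpha^2$.

As polynomials, the elements of $F$ may differ from $e_t,h_t$ by multiples of the ellipse's equation, but by induction they have the same limits. Indeed, the weight of $h_1h_{t-1}$ in the retained eigenvector tends to zero, and the reduction coefficients up to degree $q$ involve only moments of degree below $2q$. Thus $F$ tends to a basis of
$$\mathcal F=\operatorname{span}\{1,\dots,y^q,\ x,\dots,xy^{q-2}\}.$$
The entries of the matrices $M_i$ are bounded, except for the diagonal entry $\beta=\langle e_1e_q,e_q\rangle\sim D$. In a suitable basis, $V$ contains components $v_1,v_2,v_3$, found at iterations $2$, $q$ and $q+1$, with
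$$v_1\to x^2-y,\qquad v_2\to\sqrt2\alpha\,xH_q(y),\qquad -v_3/\beta\to E_q(y).\tag{4}$$
The rest of the proof uses only these limiting properties. It therefore also applies to sufficiently close uniform samples.

**The zeros of a repair.** Suppose the claimed bound fails along a sequence $D\to\infty$, with $r$ fixed. The offending repairs have the form $V-GF$ with $G$ bounded. By (1), at a common zero $\lambda$ the vector $F(\lambda)$ is a joint eigenvector of the matrices $M_i+W_iG$, with eigenvalues $z_i(\lambda)$. Distinct zeros give independent eigenvectors. One of the two matrices is bounded. By Gershgorin's theorem the other has only one unbounded eigenvalue, counted with multiplicity. Hence $r-1$ of the zeros stay bounded.

Pass to a subsequence on which these zeros and $G$ converge. The three polynomials in (4), once repaired, tend to
$$u_1=x^2-y-g_1,\qquad u_2=\sqrt2\alpha\,xH_q-g_2,\qquad E_q,$$
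where $g_1,g_2\in\mathcal F$. So each of the $r-1$ zeros approaches one of the lines $y=y_j$. Let $n_j$ of them approach the $j$th line.

The root $y_j$ of $E_q$ is simple. Over any fixed disc in $x$, the zero set of the repaired $v_3$ near this line is therefore the graph of a holomorphic function that tends uniformly to $y_j$. Restrict the other two polynomials to this graph and apply Hurwitz's theorem. Each of $u_1(\cdot,y_j)$ and $u_2(\cdot,y_j)$ either vanishes identically or has at least $n_j$ roots with multiplicity.

The first is a monic quadratic, so $n_j\le2$. The second is affine, so it vanishes identically when $n_j=2$. Since $\sum_j(2-n_j)=k-r+1$, the polynomial $u_2$ is nonzero on at most $2(k-r+1)$ atoms of $\mu_\infty$.

**The cost.** Work in $L^2(\mu_\infty)$, where $xH_q=p_{k-1}$ is a unit vector orthogonal to $\mathcal F$. Cauchy–Schwarz and (3) give
$$2\alpha^2=|\langle u_2,p_{k-1}\rangle|^2\le\big(2\alpha^2+\|g_2\|^2\big)\frac{18(k-r+1)}{k-1}.$$
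The limits of the elements of $F$ are orthonormal in this space, apart from $E_q$, which is zero. So the limiting cost of the repairs is at least
$$\|g_2\|^2\ge\Big(\frac{k-1}{18(k-r+1)}-1\Big)2\alpha^2.$$
Since $(k-1)/18>k/20$ and $\sigma^2\to2\alpha^2$, this is a contradiction. □

### 8.2. The exponent 3/2

For $d=1$ only the last iteration discards anything, and the proof of Theorem 5.4 gives the bound $\epsilon|\xi|$. In the plane, errors from many degrees can add coherently near a singular point of a curve.

**Theorem 8.2.** *There is a constant $c>0$ with the following property. For every $R$ there are a planar sample, a tolerance $\epsilon>0$ and a frequency $\xi$ with $\rho|\xi|\ge R$ and*
$$\|(I-P)e^{i\xi\cdot z}\|\ge c\,\epsilon|\xi|\sqrt{1+\rho|\xi|}.$$

*Proof.* We run VCA exactly on a sample lying on the two axes. We then find a point off the axes at which every component is unusually small, and add it to the sample. Below, $c$ and $C$ denote positive absolute constants.

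**The exact run.** Let $L$ be a large integer and $\eta=L^{-1/2}$. Define
$$p_0=1,\qquad p_1=x/\eta,\qquad p_2=xp_1-\eta,\qquad p_{t+1}=xp_t-p_{t-1}\quad(t\ge2).$$
Then $p_{2j}(0)=(-1)^j\eta$ for $j\ge1$. For an integer $n\ge1$ chosen below, let $\nu$ be the Gauss quadrature measure on the roots of $p_{2n+1}$. It makes $p_0,\dots,p_{2n}$ orthonormal. Let $\mu_0$ be the average of a copy of $\nu$ on each axis.

Whitening $\mu_0$ is a dilation. Using $x,y$ as multipliers in place of $z_1,z_2$ rescales $\epsilon$, $\rho$ and $1/|\xi|$ by a common factor. This leaves the claim unchanged, so we use $x,y$. Then $1\le\rho\le2$.

Orthonormalizing $x^2,x^4,\dots,x^{2n}$ in $L^2(\nu)$ gives
$$r_j=\frac1{N_j}\Big(p_{2j}-\frac{p_{2j}(0)}{\kappa_j}\sum_{i<j}p_{2i}(0)p_{2i}\Big),\qquad\kappa_j=1+(j-1)\eta^2,\qquad N_j^2=1+\frac{\eta^2}{\kappa_j}.$$
To check this, note that the right side has norm one, vanishes at $0$, and is orthogonal to every polynomial of lower degree that vanishes at $0$.

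Let a star denote the exchange of $x$ and $y$. An orthonormal basis of $L^2(\mu_0)$ consists of $1$, the functions $f_j=\sqrt2p_{2j+1}(x)$ and $f_j^*$ for $0\le j<n$, and
$$s_j=p_{2j}(x)+p_{2j}(y)-p_{2j}(0),\qquad\tilde s_j=r_j(x)-r_j(y)\qquad(1\le j\le n).$$
We now follow VCA at zero tolerance, and use the same symbols for the polynomials it produces. Put $s_0=\eta$.

At degree $2j$, the vanishing components are $yf_{j-1}$ and $xf_{j-1}^*$. The difference of the other two candidates gives $\tilde s_j$, which satisfies $\tilde s_j^*=-\tilde s_j$. Their sum gives
$$s_j=(xf_{j-1}+yf_{j-1}^*)/\sqrt2-s_{j-1}.$$

At degree $2j+1$, the reduced candidates are, up to sign,
$$A=xs_j-f_{j-1}/\sqrt2,\qquad B=x\tilde s_j-N_jf_{j-1}/\sqrt2$$
and $A^*,B^*$. On the sample, $A=p_{2j+1}(x)$ and $B=A/N_j$. So VCA forms
$$f_j=\frac{\sqrt2N_j(N_jA+B)}{N_j^2+1},\qquad v_j=\frac{A-N_jB}{\sqrt{N_j^2+1}}$$
and their mirror images, and $v_j,v_j^*$ are vanishing components. For $j=n$ both $A$ and $B$ vanish on the sample. The run then ends, with multiples of $f_n$ and $f_n^*$ as two further components.

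**The hidden point.** Let $b=(\delta,\delta)$ with $0<\delta\le1/L$. Then $\tilde s_j(b)=0$ and $f_j^*(b)=f_j(b)$. Put $\phi_j=(-1)^js_j(b)$ and $\psi_j=(-1)^j\sqrt2f_j(b)$. The recurrences become
$$\phi_j=\phi_{j-1}-\delta\psi_{j-1},\qquad\psi_j=\gamma_j(\psi_{j-1}+\delta\phi_j),\qquad(\phi_0,\psi_0)=(\eta,\,2\delta L\eta),$$
where $\gamma_j=2N_j^2/(N_j^2+1)\in[1,1+1/(2L)]$. They do not depend on $n$. Each step has norm at most $1+C/L$, so $|\phi_j|\le C\eta$ for $j\le7L$. The second recurrence then gives $|\psi_j|\le C\delta L\eta$.

When $\delta=1/L$, a step is a rotation by $\delta$, up to $O(\delta^2)$, followed by $\operatorname{diag}(1,\gamma_j)$. The latter changes arguments by at most $1/(4L)$. So each step advances the argument of $(\phi_j,\psi_j)$ by between $1/(2L)$ and $2/L$, and $\psi_n<0$ for some $1\le n\le7L$. Fix this $n$.

For small $\delta>0$, all of $\phi_0,\dots,\phi_n$ are positive, and hence so is $\psi_n$. We can therefore fix $\delta\in(0,1/L)$ with $\psi_n=0$. For this $\delta$, some $\phi_j$ with $j\le n$ is nonpositive. Thus
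$$\eta\le\delta\sum_{i<n}|\psi_i|\le C\delta^2L^2\eta,$$
which gives $\delta\ge c/L$.

At this point $b$, the polynomials $f_n$ and $f_n^*$ vanish. The other components have absolute value
$$\delta|f_{j-1}(b)|\qquad\text{or}\qquad\frac{|\delta s_j(b)+(N_j^2-1)f_{j-1}(b)/\sqrt2|}{\sqrt{N_j^2+1}}.$$
So every component satisfies $|v(b)|\le CL^{-3/2}$, and there are at most four in each degree.

**The perturbed run.** Let $\mu_w$ put mass $w$ at $b$ and follow $\mu_0$ otherwise. Fix a tolerance $\epsilon_0>0$ below all positive singular values of the exact run. As $w\to0$ with $L$ fixed, the polynomials of the run on $\mu_w$ at tolerance $\epsilon_0$ differ from those above by $O(w)$. Its components therefore have squared norms $wv(b)^2+O(w^2)$.

For small $w$, every discarded singular value is thus below
$$\epsilon:=C\sqrt w\,L^{-3/2}<\epsilon_0,$$
and the run at tolerance $\epsilon$ is the same run.

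Let $\tau=\pi/(2\delta)$ and $g=\sin(\tau x)\sin(\tau y)$. This function vanishes on the axes and equals $1$ at $b$. Hence $\|g\|=\sqrt w$, while $\|Pg\|=O(w)$. It is a signed average of four plane waves with $|\xi|=\sqrt2\tau\in[cL,CL]$. One of them is at distance at least $\sqrt w/2\ge c\,\epsilon L^{3/2}$ from the span of $F$. Since $1\le\rho\le2$ and $L$ is arbitrarily large, the claim follows. □

### 8.3. The clustering constant

The constant $2$ in Theorem 5.1 is optimal for centers chosen from the sample. On the line, put mass $1-w$ at $0$ and mass $w/2$ at each of $1\pm\eta$. Fix a tolerance and let $\eta\to0$, so that $k=2$.

In raw units, the only component is $x(x-1)/\sqrt{w(1-w)}+O(\eta^2)$, so $\sigma^2\sim\eta^2/(1-w)$. The weights $\mu(a)|F(a)|^2$ tend to $1,\frac12,\frac12$. Any two sample points therefore have weighted cost at least $(2-o(1))\eta^2$. Now let $w\to0$.

## 9. Discussion

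At zero tolerance, the number of non-vanishing components of VCA is the number of points. At positive tolerance it is the number of centers in a clustering whose cost the algorithm certifies, and the vanishing components are close to generators of the ideal of those centers. Obtaining half of the $k$ zeros costs at most $\sigma^2$. Only the last few can force a cost of order $k\sigma^2$.

The lower bounds are worst-case statements, and their examples use very unequal masses. The example of Theorem 8.2 also has small absolute error. It shows that Theorem 5.4 cannot be improved by more than a constant factor, but we have not shown that an error of constant size can occur at wavelength $\epsilon^{2/3}$. Nor do we know whether the exponent $2s/3$ that follows from Corollary 5.5 is optimal.
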